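\documentclass{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\realz}{\mathbb{R}_{\ge 0}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}

\begin{document}

\title{Classification of Stable Invariant Sets Away from the Switching Set in Region-Based Self-Triggered Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study invariant sets of state directions in linear systems under region-based self-triggered control (RBSTC), where the conic region containing the sampled state determines the next inter-event time (IET). The available necessary and sufficient stability conditions apply to a set that lies in the interior of one region and in one generalized eigenspace. We give necessary and sufficient conditions for stability and asymptotic stability of every compact positively invariant set that avoids the boundaries of the regions. The set may visit any number of regions, and the transition matrices may have any Jordan form, provided that no nonzero state is sent to zero. Stability of such a set forces all nearby IET sequences to be eventually periodic. If the set is asymptotically stable and is mapped onto itself, we also find its exact rate of attraction. We then characterize, among all nonzero initial states, those whose IET sequence is unchanged by small persistent perturbations of the state direction. Exactly solvable examples illustrate the results and the role of their assumptions.
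\end{abstract}

\begin{IEEEkeywords}
Self-triggered control, Inter-event times, Invariant sets, Lyapunov stability
\end{IEEEkeywords}

\section{Introduction}

A self-triggered controller chooses its own sampling times, so the load that it places on a network depends on the trajectory of the plant. A scheduler can rely on a predicted sequence of inter-event times (IETs) only if small errors leave that sequence intact. For a linear plant under region-based self-triggered control (RBSTC) with conic regions, the IETs depend only on the direction of the sampled state. This leads to the two questions of this paper: which sets of directions are stable, and which IET sequences survive perturbations?

\subsection{Literature review}

Sampling rules based on a partition of the state space were developed in~\cite{Fiter,DM}. For planar event-triggered systems, the long-term behavior of the IETs is studied in~\cite{PSH,RTplanar}. In higher dimensions, Gleizer and Mazo~\cite{GMavg,GMchaos} relate periodic IET sequences to invariant subspaces of products of transition matrices, with a converse under generic spectral assumptions. Reference~\cite{GMchaos} also studies the attractivity of these patterns and exhibits chaotic traffic. More recently, \cite{CWH} characterizes the feasible one-step transitions between IETs for a class of systems with symmetric dynamics.

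The closest work is that of Rajan and Tallapragada~\cite{RT}, whose framework we adopt. Their main result~\cite[Thm.~9]{RT} decides stability and asymptotic stability of a closed positively invariant subregion (PIS) under three restrictions. The PIS lies in a single region, it avoids the boundary of that region, and it lies in the real generalized eigenspace of a single eigenvalue or conjugate pair. The same test applies to a periodic pattern prescribed in advance. That paper lists other types of PIS, and treats a union of two rays by a separate argument in an example.

Several of our tools come from dynamical systems. The description of stability by prolongations is due to Ura, see~\cite{BS}, and the construction of attracting sets from perturbed trajectories is due to Conley~\cite{Conley}. For one invertible matrix acting on projective space, the finest Morse decomposition, and hence the invariant attractors, are known~\cite{FPS,CK}. These attractors correspond to the subspaces in condition (C1) below. Limit sets related to our Lemma~\ref{lem:J} are computed in~\cite{CM} for unnormalized matrix powers and in~\cite{CLU} for complex projective maps. Symmetric powers of $2\times2$ matrices are used for a similar purpose in~\cite{US}. Finally, an attractor of a piecewise contraction that misses the discontinuities consists of periodic orbits~\cite{CGMU}. The maps in this paper need not be contracting.

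\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, removes the first and third restrictions of~\cite[Thm.~9]{RT}. Assuming that no nonzero state is sent to zero, it decides stability and asymptotic stability of every compact positively invariant set of directions that avoids the region boundaries. Eventual periodicity of the IETs is a conclusion of the theorem. For sets that are mapped onto themselves, it also gives the form of all stable sets and the exact rate of attraction of the asymptotically stable ones. To our knowledge, no such classification was previously available.

The remaining restriction cannot simply be deleted, as Example~3 shows. However, for a PIS satisfying a rank condition, Proposition~\ref{prop:contact} shows that contact with another region implies instability, except for a discrete set of values of the IET of that region.

Theorem~\ref{thm:robust} applies the classification to individual trajectories. It gives a necessary and sufficient condition for the IET sequence of an arbitrary nonzero initial state to survive small persistent perturbations. The condition can hold on rays that are unstable in the sense of~\cite{RT}.

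\subsection{Notation}

We write $\sph$ for the Euclidean unit sphere of $\real^n$, $n\ge2$, and $[y]:=y/\norm{y}$ for $y\ne0$. The distance from a point to a set is $d(\cdot,\cdot)$, and $B_\delta(M):=\{z\in\sph:d(z,M)<\delta\}$. For $x\in\sph$, the cap $B_\delta(x)$ is connected. A cone is a set closed under multiplication by positive scalars, and it need not be convex. A finite word $w$ has length $|w|$, and $w^\omega$ is its infinite repetition. The word is \emph{primitive} if $|w|$ is the least period of $w^\omega$. In estimates, $c$ is a positive constant that may change from line to line.

\section{Problem Setup}

We first recall the model of~\cite{RT} and then define the sets to be classified.

\subsection{System Dynamics}

The plant and the controller are
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+BKx(t_k),\qquad t\in[t_k,t_{k+1}),
\end{equation}
with state $x\in\real^n$. Let $A_c:=A+BK$. Integration gives $x(t_{k+1})=G(t_{k+1}-t_k)x(t_k)$, where
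\begin{equation}\label{eq:G}
G(\tau)=I+\Phi(\tau)A_c,\qquad \Phi(\tau):=\int_0^\tau e^{As}\,\mathrm{d}s .
\end{equation}

\subsection{Region-Based Self-Triggering Rule}

Cones $R_1,\dots,R_r$ partition $\real^n\setminus\{0\}$, and
\begin{equation}\label{eq:rule}
t_{k+1}-t_k=\tau_i\quad\text{when } x(t_k)\in R_i .
\end{equation}
Let $G_i:=G(\tau_i)$. Throughout, we use the following part of the standing assumption of~\cite{RT}.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item The numbers $\tau_i>0$ are distinct, and $G_ix\ne0$ for all $x\in R_i$ and all $i$.
\end{enumerate}
The matrices $G_i$ may be singular, and the cones are arbitrary. The direction of the sampled state evolves under the \emph{gamma map}
\[
\gamma:\sph\to\sph,\qquad \gamma(x):=[G_ix]\quad\text{for }x\in R_i .
\]
The \emph{itinerary} of $x$ is $\iota(x):=(i_0,i_1,\dots)$, where $\gamma^k(x)\in R_{i_k}$. By (A1), it carries the same information as the IET sequence. The \emph{switching set} $\Sigma$ consists of the points of $\sph$ that are interior to no region. It is closed, $\gamma$ is smooth on $\sph\setminus\Sigma$, and every connected subset of $\sph\setminus\Sigma$ lies in one region.

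\subsection{Objective}

\begin{definition}\thmtitle{Regular invariant sets and stability}
Let $M\subseteq\sph$ be nonempty and compact, with $\gamma(M)\subseteq M$. We call $M$ a \emph{regular invariant set} if $M\cap\Sigma=\emptyset$. We call $M$ \emph{stable} if for each $\epsilon>0$ there is $\delta>0$ such that $\gamma^k(B_\delta(M))\subseteq B_\epsilon(M)$ for all $k\ge0$. It is \emph{asymptotically stable} if, in addition, $d(\gamma^k(z),M)\to0$ for all $z$ in a neighborhood of $M$.
\end{definition}

A closed conic PIS whose nonzero points are interior to $R_i$ corresponds to a regular invariant set contained in $R_i$. Our aim is to decide the stability of all regular invariant sets, and to deduce which IET sequences are insensitive to perturbations.

\section{Analysis of Stability of Invariant Sets}

We begin with a single real matrix $T$ and determine where its powers can send small perturbations of a vector. For $\mu>0$, the \emph{splitting at $\mu$} is
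\[
\real^n=V^+\oplus V^0\oplus V^-,\qquad x=x^++x^0+x^- .
\]
Here $V^+$, $V^0$ and $V^-$ are the sums of the real generalized eigenspaces of $T$ for the eigenvalues of modulus greater than, equal to and less than $\mu$, respectively. The \emph{growth rate} of $x\neq0$ is $\chi(x):=\lim_k\norm{T^kx}^{1/k}$. It is the modulus of an eigenvalue, and $\chi(x)=\mu$ exactly when $x^+=0$ and $x^0\neq0$.

The \emph{prolongational limit cone} $J(x)$ is the set of all limits
\[
\lim_{j\to\infty}c_jT^{k_j}z_j,\qquad z_j\to x,\quad k_j\to\infty,\quad c_j>0 .
\]
It depends only on $[x]$, and a diagonal argument shows that it is closed.

To compute it, write $T=\mu Qe^N$ on $V^0$. On the complex generalized eigenspace of $\lambda$, the map $Q$ is multiplication by $\lambda/\mu$, and $N$ is the nilpotent logarithm of $T/\lambda$. Both maps are real, and they commute. The closure $\cQ$ of $\{Q^k:k\ge0\}$ is a compact group, each element of which is a limit of $Q^{k_j}$ for some $k_j\to\infty$.

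In each of these eigenspaces, choose a basis made of chains $a,Na,\dots,N^ma$ with $N^{m+1}a=0$. Use real chains for real eigenvalues and conjugate chains for conjugate eigenvalues. Give $N^ia$ the \emph{weight} $m-2i$, and let $W_s$ be the space of real vectors in the span of the basis vectors of weight $s$. Then $V^0=\bigoplus_sW_s$, and $Q$ preserves each $W_s$. The formula
\[
\Omega N^ia:=(-1)^i\frac{i!}{(m-i)!}\,N^{m-i}a
\]
defines a real invertible map that commutes with $Q$ and sends $W_s$ onto $W_{-s}$. If all eigenvalues of modulus $\mu$ are non-defective, then $N=0$, $W_0=V^0$ and $\Omega=I$.

\begin{lem}\thmtitle{Formula for the prolongational limit cone}\label{lem:J}
Let $\chi(x)=\mu>0$ and use the splitting at $\mu$. Let $s$ be the largest weight for which the component $x^{(s)}$ of $x^0$ in $W_s$ is nonzero. Then
\begin{equation}\label{eq:J}
J(x)=V^++\sum_{h<-s}W_h+\realz\,\cQ\,\Omega x^{(s)} .
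\end{equation}
In particular, $J(x)=V^++\realz\cQ x^0$ if $N=0$.
\end{lem}

\begin{proof}
Scaling $T$, we may assume $\mu=1$. Identify the span of a chain of length $m+1$ with the homogeneous polynomials of degree $m$ in $X,Z$, through $N^ia\leftrightarrow\frac{m!}{(m-i)!}X^{m-i}Z^i$. Then $N=Z\,\partial/\partial X$, so $e^{kN}$ is the substitution $X\mapsto X+kZ$. A $2\times2$ matrix acts on these polynomials by substitution, with its columns giving the images of $X$ and $Z$. This action is continuous and respects products. For $k\ge1$,
\[
\begin{bmatrix}1&0\\k&1\end{bmatrix}
=\begin{bmatrix}1&1/k\\0&1\end{bmatrix}
\begin{bmatrix}0&-1/k\\k&0\end{bmatrix}
\begin{bmatrix}1&1/k\\0&1\end{bmatrix}.
\]
The outer factors tend to the identity. The middle factor acts as $k^h\Omega$ on a vector of weight $h$. Since $Q$ is scalar on each chain, we obtain
\[
T^k=H_k\Delta_kH_k,\qquad H_k\to I,
\]
where $H_k$ is real, $H_k=I$ and $\Delta_k=T^k$ on $V^+\oplus V^-$, and $\Delta_k=k^hQ^k\Omega$ on $W_h$. Thus $J(x)$ is unchanged if $T^k$ is replaced by $\Delta_k$ in its definition.

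Suppose that $c_j\Delta_{k_j}z_j\to y$ with $z_j\to x$ and $k_j\to\infty$. The component in $W_{-s}$ is $c_jk_j^sQ^{k_j}\Omega z_j^{(s)}$. As $z_j^{(s)}\to x^{(s)}\neq0$, the sequence $c_jk_j^s$ is bounded. Passing to a subsequence shows that the component of $y$ in $W_{-s}$ lies in $\realz\cQ\Omega x^{(s)}$. For $h<s$ we have $c_jk_j^h\to0$, so $y$ has no component in $W_{-h}$. It has none in $V^-$ either, because $T^k$ decays exponentially there and $c_j=O(k_j^{-s})$. Hence $y$ belongs to the right side of~\eqref{eq:J}.

Conversely, let $y=v+\alpha Q'\Omega x^{(s)}$ with $v\in V^++\sum_{h<-s}W_h$, $\alpha>0$ and $Q'\in\cQ$. Choose $k_j\to\infty$ with $Q^{k_j}\to Q'$. The map $\Delta_k$ is invertible on $V^+\oplus V^0$. Its inverse decays exponentially on $V^+$ and is $O(k^h)$ on $W_h$, so $k^s\Delta_k^{-1}v\to0$. Therefore $z_j:=x+\alpha^{-1}k_j^s\Delta_{k_j}^{-1}v$ tends to $x$, and
\[
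\alpha k_j^{-s}\Delta_{k_j}z_j=\alpha k_j^{-s}\Delta_{k_j}x+v\to y .
\]
The case $\alpha=0$ follows because $J(x)$ is closed.
\end{proof}

We now return to the switched system. Let $M$ be a regular invariant set. By compactness, there are $\eta>0$ and $L\ge1$ such that $B_\eta(M)$ misses $\Sigma$ and $\gamma$ is $L$-Lipschitz on it. Induction gives the following finite-time property.
\begin{enumerate}[label=\textbf{(F)},leftmargin=*]
\item If $x\in M$, $z\in\sph$ and $L^k\norm{z-x}<\eta$, then for $0\le j\le k$ the points $\gamma^j(z)$ and $\gamma^j(x)$ lie in the same region, at distance at most $L^j\norm{z-x}$.
\end{enumerate}
For a word $w=i_0\cdots i_{p-1}$, let
\begin{gather*}
G_w:=G_{i_{p-1}}\cdots G_{i_0},\\
M_w:=\{x\in M:\iota(x)=w^\omega\},\qquad \cC_w:=\realz M_w .
\end{gather*}
A \emph{pattern} of $M$ is a primitive word $w$ with $M_w\ne\emptyset$. Cyclic shifts of a pattern are patterns, and together they form a \emph{cyclic class}. By (F), $M_w$ is compact. Thus $\cC_w$ is a closed cone, and $G_w\cC_w\subseteq\cC_w$. We write $\chi_w$ and $J_w$ for $\chi$ and $J$ with $T=G_w$. By (A1), $M_w$ misses $\ker G_w^n$, so $\chi_w>0$ on $M_w$.

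\begin{lem}\thmtitle{Reduction to finitely many patterns}\label{lem:red}
Let $M$ be a regular invariant set.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $M$ is stable. Then there is $\delta_0\in(0,\eta]$ such that $\iota$ is constant on $B_{\delta_0}(x)$ for every $x\in M$. The set $\iota(M)$ is finite, its elements are eventually periodic, and every pattern satisfies
\begin{equation}\label{eq:Jin}
J_w(x)\subseteq\cC_w\quad\text{for all }x\in M_w .
\end{equation}
\item If $\iota(M)$ is finite and~\eqref{eq:Jin} holds for one pattern in each cyclic class, then $M$ is stable.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $\delta_0\le\eta$ so that trajectories from $B_{\delta_0}(M)$ stay in $B_\eta(M)$. For $x\in M$, induction shows that $\gamma^k(B_{\delta_0}(x))$ is connected and misses $\Sigma$. It therefore lies in one region, and $\iota$ is constant on $B_{\delta_0}(x)$. Finitely many such caps cover $M$, so $\iota(M)$ is finite. The left shift maps this finite set into itself, so its elements are eventually periodic.

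Let $p=|w|$, $x\in M_w$ and $0\ne y\in J_w(x)$. There are $z_j\to x$ in $\sph$ and $k_j\to\infty$ with $[G_w^{k_j}z_j]\to[y]$. For large $j$ we have $\iota(z_j)=w^\omega$, so $[G_w^{k_j}z_j]=\gamma^{pk_j}(z_j)$, and this point also has itinerary $w^\omega$. Stability gives $[y]\in M$. Since $\iota$ is constant near $[y]$, we get $[y]\in M_w$.

(b) Let $w$ be one of the selected patterns. We claim that for every $\epsilon'>0$ there is $\delta'>0$ such that
\begin{equation}\label{eq:lin}
[G_w^kz]\in B_{\epsilon'}(M_w)\quad\text{for all }z\in B_{\delta'}(M_w),\ k\ge0 .
\end{equation}
These points are defined for small $\delta'$, since $M_w$ is at positive distance from $\ker G_w^n$. If the claim fails, compactness gives $z_j\to x\in M_w$ and $k_j$ with $[G_w^{k_j}z_j]\to y\notin M_w$. If $k_j$ takes some value $k$ infinitely often, then $y=[G_w^kx]\in M_w$. Otherwise $y\in J_w(x)\cap\sph\subseteq M_w$. Both cases are contradictions.

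As $\iota(M)$ is finite, there is $q$ such that the selected patterns have length at most $q$ and each point of $M$ reaches a selected $M_w$ within $q$ steps. Given $\epsilon\in(0,\eta)$, put $\epsilon'=\epsilon L^{-q}$. Choose $\delta'\le\epsilon'$ so that~\eqref{eq:lin} holds for all selected patterns, and put $\delta=\delta'L^{-q}$.

By (F), a trajectory from $B_\delta(M)$ stays in $B_{\delta'}(M)$ until it reaches a point $z'\in B_{\delta'}(M_w)$, for a selected $w$. Again by (F), every point of $B_{\epsilon'}(M_w)$ follows the word $w$ and stays in $B_\epsilon(M)$ for $p=|w|$ steps. Induction with~\eqref{eq:lin} now gives $\gamma^{pk}(z')=[G_w^kz']$ for all $k$, and the whole trajectory stays in $B_\epsilon(M)$.
\end{proof}

For stable $M$, applying part (a) at a point of $M$ nearest to $z$ shows that
\begin{equation}\label{eq:same}
\iota(z)=w^\omega,\ d(z,M)<\delta_0\ \Rightarrow\ d(z,M)=d(z,M_w).
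\end{equation}

\subsection{Classification of stable regular invariant sets}

For a pattern $w$, let $\mu_w$ be the \emph{smallest} value of $\chi_w$ on $M_w$. Using the splitting of $G_w$ at $\mu_w$, define the nonzero cone
\[
\cD_w:=\{x^0:x\in\cC_w,\ x^+=0\}\subseteq V^0 .
\]
The classification uses two conditions.
\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=*]
\item $V^+\oplus V^0\subseteq\cC_w$.
\item $V^++\cD_w\subseteq\cC_w$, and all eigenvalues of $G_w$ of modulus $\mu_w$ are non-defective.
\end{enumerate}
Let $\mu_w^-$ be the largest eigenvalue modulus of $G_w$ below $\mu_w$, or $0$ if there is none. Let $\mu_w^+$ be the smallest one above $\mu_w$, or $\infty$ if there is none. Put
\[
\beta_w:=\begin{cases}\mu_w^-/\mu_w&\text{if (C1) holds},\\
\max\{\mu_w^-/\mu_w,\ \mu_w/\mu_w^+\}&\text{otherwise}.\end{cases}
\]

\begin{thm}\thmtitle{Necessary and sufficient conditions for stability of a regular invariant set}\label{thm:main}
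Consider system~\eqref{eq:sys} under the rule~\eqref{eq:rule} and (A1). Let $M$ be a regular invariant set.
\begin{enumerate}[label=(\roman*)]
\item $M$ is stable if and only if $\iota(M)$ is finite and every pattern satisfies (C1) or (C2). In that case, the states in some neighborhood of $M$ generate finitely many IET sequences, all eventually periodic.
\item $M$ is asymptotically stable if and only if $\iota(M)$ is finite and every pattern satisfies either (C1), or (C2) with $\dim V^0=1$. In that case, there are $c>0$ and $\theta\in(0,1)$ such that $d(\gamma^k(z),M)\le c\,\theta^k$ for all $z$ near $M$ and all $k\ge0$.
\item Suppose that $M$ is stable and $\gamma(M)=M$. Then $M$ is the union of the sets $M_w$, and $\cC_w=V^++\cD_w$ for every pattern. The estimate
\begin{equation}\label{eq:rate}
d(\gamma^k(z),M)\le c\,\theta^k\,d(z,M),\qquad k\ge0,
\end{equation}
holds near $M$ with $\theta=1$ and some $c$. If $M$ is also asymptotically stable, let $\theta_*:=\max_w\beta_w^{1/|w|}<1$. Then~\eqref{eq:rate} holds near $M$, with some $c$, for every $\theta>\theta_*$ and for no $\theta\in(0,\theta_*)$.
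\end{enumerate}
In (i) and (ii), it suffices to test one pattern in each cyclic class.
\end{thm}

\begin{proof}
When a pattern $w$ is fixed, we write $T=G_w$ and $p=|w|$, drop the subscript from $\chi,J,\mu,\mu^\pm,\cC,\cD$, and put $\cE:=V^++\cD$.

\emph{Step 1: proof of (i).} By Lemma~\ref{lem:red}, it is enough to show that~\eqref{eq:Jin} holds if and only if (C1) or (C2) holds.

Assume one of these conditions. Under (C1) we have $\cD=V^0$. In both cases $\cE\subseteq\cC$, so $\cD=\cC\cap V^0$ is closed and $T\cD\subseteq\cD$. Let $x\in M_w$. If $\chi(x)>\mu$, Lemma~\ref{lem:J}, applied with the splitting at $\chi(x)$, gives $J(x)\subseteq V^+$. If $\chi(x)=\mu$, it gives $J(x)\subseteq V^+\oplus V^0$, which equals $\cE$ under (C1). Under (C2) it gives $J(x)=V^++\realz\cQ x^0$, where $x^0\in\cD$ and $\cQ\cD\subseteq\cD$. In all cases,
\begin{equation}\label{eq:core}
J(x)\subseteq\cE\subseteq\cC\quad\text{for all }x\in M_w .
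\end{equation}

Conversely, assume~\eqref{eq:Jin}. By the definition of $\mu$, there are nonzero $x\in\cC$ with $x^+=0$, and each of them has $\chi(x)=\mu$. If $N=0$, Lemma~\ref{lem:J} gives $V^++\realz x^0\subseteq\cC$ for each such $x$. This is (C2).

If $N\ne0$, let $m\ge1$ be the largest weight that occurs in $V^0$. Take one such $x$, with $s$ as in Lemma~\ref{lem:J}. The cone $J(x)$ contains $W_{-m}$ if $s<m$, and it contains $\Omega x^{(m)}$ if $s=m$. Hence $\cC$ contains a nonzero vector of $W_{-m}$. For every nonzero $v\in\cC\cap W_{-m}$, Lemma~\ref{lem:J} and~\eqref{eq:Jin} give
\begin{equation}\label{eq:boot}
V^++\sum_{h<m}W_h+\realz\Omega v\subseteq\cC .
\end{equation}
Since $-m<m$, this shows that $W_{-m}\subseteq\cC$. So~\eqref{eq:boot} holds for every nonzero $v\in W_{-m}$. As $\Omega W_{-m}=W_m$, we obtain (C1).

\emph{Step 2: necessity in (ii).} Let $M$ be stable, and suppose that a pattern violates the condition in (ii). By (i), it satisfies (C2) with $\dim V^0\ge2$ and $\cD\ne V^0$. Then $\cD\cap\sph$ is a nonempty, closed, proper subset of the connected sphere $V^0\cap\sph$, so it is not relatively open. Hence there are unit vectors $z\in V^0\setminus\cD$ arbitrarily close to $M_w$.

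Once $z$ is close enough, $\iota(z)=w^\omega$. Then $z\notin M$, because $\cC\cap V^0=\cD$. But $\gamma^{pk}(z)=[Q^kz]$ tends to $z$ along a subsequence. Thus $M$ does not attract $z$.

\emph{Step 3: sufficiency in (ii).} Assume the condition for one pattern in each cyclic class. By Step~1, $M$ is stable. Fix a selected pattern. Either $\cD=V^0$, or $V^0$ is a line and $\cD$ is a ray in it. We claim that for each $\beta>\beta_w$ and all $z\in\sph$ near $M_w$,
\begin{equation}\label{eq:est}
d([T^kz],M_w)\le c\,\beta^k\,d(z,\cE),\qquad k\ge0 .
\end{equation}
We use the inequality
\begin{equation}\label{eq:cone}
d([y],M_w)\le2\,d(y,\cC)/\norm{y},\qquad y\ne0,
\end{equation}
which follows from $\norm{[y]-[v]}\le2\norm{y-v}/\norm{y}$ for $v\neq0$.

Write $z=a+b$, where $a=z^++z^0$ if $z^0\in\cD$, and $a=z^+$ otherwise. Then $T^ka\in\cE\subseteq\cC$. For $v\in\cE$ we have $z^-=(z-v)^-$. If $z^0\notin\cD$, then $z^0$ lies on the ray opposite to $\cD$, so also $\norm{z^0}\le\norm{(z-v)^0}$. Consequently, for every $z\in\real^n$,
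\begin{equation}\label{eq:b}
\norm{b}\le c\,d(z,\cE).
\end{equation}

The vector $b$ lies in $V^-$ if $\cD=V^0$, and in $V^--\cD$ if $\cD$ is a ray. In each case this closed cone misses $M_w$, because a point $x\in M_w$ with $x^+=0$ has $x^0\in\cD\setminus\{0\}$. So $\norm{a}=\norm{z-b}$ is bounded away from zero for $z$ near $M_w$.

Since $T^ka$ is a spectral projection of $T^kz$, we have $\norm{T^ka}\le c\norm{T^kz}$. The vectors $b$ and $a$ lie either in $V^-$ and $V^+\oplus V^0$, or in $V^0\oplus V^-$ and $V^+$. The second case occurs only when (C1) fails. Comparing the eigenvalue moduli on these subspaces gives
\[
\frac{\norm{T^kb}}{\norm{T^kz}}\le c\,\frac{\norm{T^kb}}{\norm{T^ka}}\le c\,\beta^k\frac{\norm{b}}{\norm{a}} .
\]
Together with~\eqref{eq:cone} and~\eqref{eq:b}, this proves~\eqref{eq:est}.

Now let $z$ be near $M$, and let $q$ be as in the proof of Lemma~\ref{lem:red}. By (F), within $q$ steps the trajectory reaches a point $z'$ with $d(z',M_w)\le L^qd(z,M)$, for a selected $w$. Then $\iota(z')=w^\omega$, and~\eqref{eq:est} applies to $\gamma^{pk}(z')$. By stability, the trajectory stays in $B_\eta(M)$, where one step multiplies the distance to $M$ by at most $L$. This controls the intermediate steps. As $\beta_w<1$ and $d(z',\cE)\le1$, the exponential bound in (ii) follows.

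\emph{Step 4: proof of (iii).} If $\gamma(M)=M$, the shift maps the finite set $\iota(M)$ onto itself, and so permutes it. All itineraries on $M$ are therefore periodic, and $\gamma^p(M_w)=M_w$ for every pattern. Given $y\in M_w$, choose $z_k\in M_w$ with $[T^kz_k]=y$. A subsequence converges to some $x\in M_w$, so $y\in J(x)$. By~\eqref{eq:core}, $\cC=\cE$. In particular, $d(z,\cE)\le d(z,M_w)$.

For asymptotically stable $M$, Step~3 now gives~\eqref{eq:rate} for every $\theta>\theta_*$. For stable $M$, the last paragraph of Step~3 gives~\eqref{eq:rate} with $\theta=1$ once we show that $d([T^kz],M_w)\le c\,d(z,M_w)$ near $M_w$. Under (C1), this follows from~\eqref{eq:est}. Under (C2), let $x\in M_w$ be nearest to $z$. Then $x^-=0$ and $T^k(z^++x^0)\in\cC$. Hence
\[
d(T^kz,\cC)\le\norm{T^k(z^0-x^0+z^-)}\le c\,\mu^k\norm{z-x} .
\]
Also $\norm{T^kz}\ge c^{-1}\mu^k\norm{z^++z^0}$, and $\norm{z^++z^0}$ is bounded away from zero near $M_w$. So~\eqref{eq:cone} gives the required bound.

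It remains to show that $\theta_*$ cannot be lowered. Let $M$ be asymptotically stable, and take a pattern with $\beta_w>0$. If $\beta_w=\mu^-/\mu$, choose a unit vector $a\in\cD$ and a vector $b\in V^-$ with $\chi(b)=\mu^-$. Otherwise $\cD$ is a ray, and we choose a unit vector $a\in V^+$ with $\chi(a)=\mu^+$ and a nonzero $b\in-\cD$. In both cases $a\in M_w$. Scale $b$ to be small and let $z=[a+b]$. By~\eqref{eq:same}, and by~\eqref{eq:b} applied to $T^k(a+b)$,
\[
d(\gamma^{pk}(z),M)\ge d([T^kz],\cE)\ge\frac{\norm{T^kb}}{c\,\norm{T^k(a+b)}} .
\]
The $k$th root of the right side tends to $\beta_w$. Thus~\eqref{eq:rate} requires $\theta^p\ge\beta_w$.
\end{proof}

Finiteness of $\iota(M)$ is automatic for a PIS, whose only itinerary is constant. It is also automatic when $M$ has finitely many connected components, because $\iota$ is constant on each of them. In these cases, only the conditions on the matrices $G_w$ and the cones $\cC_w$ need to be checked.

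\begin{rem}\thmtitle{Recovery of the earlier criterion}
In~\cite[Thm.~9]{RT}, the only pattern is a single letter $i$, and $\cC_i$ lies in the real generalized eigenspace of one eigenvalue $\lambda$. Then $\mu_i=|\lambda|$ and $\cD_i=\cC_i\subseteq V^0$. Each of (C1) and (C2) forces $V^+=\{0\}$, which says that $|\lambda|$ is the spectral radius of $G_i$. Given this, stability means that $\cC_i=V^0$ or that no eigenvalue of modulus $|\lambda|$ is defective. Asymptotic stability means that $\cC_i=V^0$ or $\dim V^0=1$. These are the conditions of that theorem. In Theorem~\ref{thm:main}, by contrast, $\mu_w$ may be any nonzero eigenvalue modulus.
\end{rem}

We next consider a PIS that touches the switching set.

\begin{prop}\thmtitle{Instability caused by contact with another region}\label{prop:contact}
Let $M\subseteq R_i\cap\sph$ be compact, with $\gamma(M)\subseteq M$ and $M\cap\Sigma\ne\emptyset$. Suppose that $A_c$ is nonsingular and that $\mathrm{span}\,M$ contains no nonzero $A$-invariant subspace. Keep $A$, $B$, $K$, $\tau_i$ and the regions fixed. Then there are $j\ne i$ and a discrete set $\Lambda\subset\real$ such that $M$ is unstable whenever (A1) holds and $\tau_j\notin\Lambda$.
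\end{prop}

\begin{proof}
A point $x\in M\cap\Sigma$ lies in the closure of some $R_j$ with $j\ne i$. Let $\Lambda:=\{\tau\in\real:G(\tau)x\in\mathrm{span}\,M\}$. By~\eqref{eq:G}, the derivatives of positive order of $G(\tau)x$ at $\tau=0$ are the vectors $A^kA_cx$, $k\ge0$. They span a nonzero $A$-invariant subspace, so $\Lambda\ne\real$. By analyticity, $\Lambda$ is discrete. If $\tau_j\notin\Lambda$ and $z\to x$ within $R_j\cap\sph$, then $\gamma(z)\to[G_jx]\notin M$.
\end{proof}

The subspace hypothesis is the observability rank condition for $(C,A)$, where $C$ is any matrix with kernel $\mathrm{span}\,M$. When it holds and $A_c$ is nonsingular, Theorem~\ref{thm:main} and Proposition~\ref{prop:contact} together decide the stability of a closed PIS for almost all values of the other IETs, whether or not the PIS touches $\Sigma$.

\subsection{Robustness of IET sequences}

A \emph{$\delta$-chain} from $x\in\sph$ is a sequence $(z_k)_{k\ge0}$ in $\sph$ with
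\[
\norm{z_0-x}<\delta,\qquad\norm{z_{k+1}-\gamma(z_k)}<\delta .
\]
Such sequences describe the system when each new sample has a small error relative to its nominal value. We call the IET sequence of $x$ \emph{robust} if, for some $\delta>0$, every $\delta$-chain from $x$ has $z_k$ in the same region as $\gamma^k(x)$ for all $k$.

For $w=i_0\cdots i_{p-1}$, define the open set
\[
O_w:=\{z\in\sph:\gamma^j(z)\in\mathrm{int}\,R_{i_j}\text{ for }0\le j<p\}.
\]
For $y$ with $\iota(y)=w^\omega$, use the splitting of $G_w$ at $\chi_w(y)$. Put $\cA(y):=V^++\realz y^0$ if $V^0$ is a line and its eigenvalue is positive. Put $\cA(y):=V^+\oplus V^0$ otherwise.

\begin{thm}\thmtitle{Necessary and sufficient condition for robustness of an IET sequence}\label{thm:robust}
Under (A1), the following are equivalent for every $x\in\sph$.
\begin{enumerate}[label=(\alph*)]
\item The IET sequence of $x$ is robust.
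\item The point $x$ belongs to an asymptotically stable regular invariant set.
\item The trajectory of $x$ misses $\Sigma$, its itinerary is eventually periodic, and $\cA(y)\cap\sph\subseteq O_w$. Here $y$ is the first point of the trajectory with a periodic itinerary, and $\iota(y)=w^\omega$ with $w$ primitive.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). We follow Conley's construction. Let $\delta$ be as in the definition of robustness. Let $U$ be the set of all terms of all $(\delta/2)$-chains from $x$, and let $M$ be its closure. Then $x\in M$. Moving a term of such a chain by less than $\delta/2$, and following $\gamma$ from there, produces a $\delta$-chain. So for $z\in U$, the cap $B_{\delta/2}(z)$ lies in one region. Hence $M$ misses $\Sigma$.

By construction, $B_{\delta/2}(\gamma(z))\subseteq U$ for $z\in U$. Since $\gamma$ is continuous at the points of $M$, it maps a neighborhood of $M$ into $U\subseteq M$. Thus $M$ is an asymptotically stable regular invariant set.

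(b)$\Rightarrow$(a). Let $M$ be the set in (b), and take $\delta_0$ from Lemma~\ref{lem:red}. By Theorem~\ref{thm:main}(ii), there are $\epsilon\in(0,\delta_0/4]$ and $l\ge1$ such that trajectories from $B_\epsilon(M)$ stay in $B_{\delta_0/4}(M)$ and $\gamma^l(B_\epsilon(M))\subseteq B_{\epsilon/2}(M)$. Choose $\delta$ with $\delta(1+L+\dots+L^{l-1})<\epsilon/2$, and consider a $\delta$-chain from $x$.

If $z_k\in B_\epsilon(M)$, induction on $j$ with the Lipschitz bound gives $\norm{z_{k+j}-\gamma^j(z_k)}<\epsilon/2$ for $0\le j\le l$. Hence $z_{k+l}\in B_\epsilon(M)$. Since $z_0\in B_\epsilon(M)$, the whole chain stays in $B_{\delta_0/2}(M)$. Thus $z_{k+1}$ and $\gamma(z_k)$ lie in one cap of radius $\delta_0$ centered in $M$, and they have the same itinerary. As $\iota(z_0)=\iota(x)$, induction gives $\iota(z_k)=\iota(\gamma^k(x))$ for all $k$.

(b)$\Rightarrow$(c). The trajectory lies in $M$, so it misses $\Sigma$, and its itinerary is eventually periodic by Theorem~\ref{thm:main}. Since $y\in M_w\subseteq O_w$, it suffices to prove $\cA(y)\subseteq\cC_w$. Use the splitting at $\mu_w$. If $\chi_w(y)>\mu_w$, then $\cA(y)\subseteq V^+\subseteq\cC_w$. If $\chi_w(y)=\mu_w$ and (C1) holds, the inclusion is immediate. In the remaining case, $V^0$ is a line and $\cD_w=\realz y^0$ is an invariant ray. Its eigenvalue is positive, so $\cA(y)=V^++\cD_w\subseteq\cC_w$.

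(c)$\Rightarrow$(b). Let $p=|w|$ and
\[
M':=\{[G_w^ky]:k\ge0\}\cup(\cA(y)\cap\sph).
\]
By Lemma~\ref{lem:J}, the limit points of $[G_w^ky]$ lie in $J_w(y)\subseteq\cA(y)$. So $M'$ is a compact subset of $O_w$. On $O_w$ we have $\gamma^p(z)=[G_wz]$, and $G_w$ preserves $\cA(y)$. Thus $\gamma^p(M')\subseteq M'$, and all points of $M'$ have itinerary $w^\omega$.

Let $M$ consist of the sets $\gamma^j(M')$, $0\le j<p$, and the finitely many points of the trajectory before $y$. This is a regular invariant set containing $x$. It has finitely many itineraries and one cyclic class of patterns. The choice of $y$ and the primitivity of $w$ give $M_w=M'$, so $\mu_w=\chi_w(y)$. By the definition of $\cA(y)$, either (C1) holds, or (C2) holds with $\dim V^0=1$. Theorem~\ref{thm:main}(ii) now applies.
\end{proof}

In particular, an IET sequence that is not eventually periodic is never robust. If only the initial state is perturbed, the relevant cone is $J_w(y)$, which can be smaller than $\cA(y)$.

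\begin{cor}\thmtitle{Perturbations of the initial state}\label{cor:init}
Suppose that $\iota(y)=w^\omega$ and that the trajectory of $y$ misses $\Sigma$. Let $J_w(y)$ be given by~\eqref{eq:J}. If $J_w(y)\cap\sph\subseteq O_w$, then $\iota$ is constant near $y$. Conversely, if $\iota$ is constant near $y$, then $J_w(y)\cap\sph$ lies in the closure of $\{z\in\sph:\iota(z)=w^\omega\}$.
\end{cor}

\begin{proof}
If $\iota$ is not constant near $y$, there are $z_j\to y$ and $k_j$ with $[G_w^{k_j}z_j]\notin O_w$. A limit point of this sequence lies outside the open set $O_w$. It belongs either to $\{[G_w^ky]:k\ge0\}$, which is contained in $O_w$, or to $J_w(y)$. This proves the first claim. For the second, if $\iota(z)=w^\omega$ for all $z$ near $y$, then all the points $[G_w^kz]$ have that itinerary, and we take limits.
\end{proof}

\section{Illustrative examples}

All three examples can be verified exactly. We write $e_1,e_2,e_3$ for the standard basis of $\real^3$.

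\subsubsection*{Example 1}
Let $n=3$, $A=0$, $B=I$, $\tau_1=1$ and $\tau_2=1/2$. Any matrix $G_1$ is realized by $K=G_1-I$, and then $G_2=(I+G_1)/2$. Let $R_2$ be the set of nonzero vectors making an angle at most $\pi/8$ with $-e_3$, and let $R_1$ be its complement in $\real^3\setminus\{0\}$.

First take $G_1=\frac14\mathrm{diag}(3,2,1)$. By Theorem~\ref{thm:main}, exactly seven regular invariant sets $M\subseteq R_1$ with $\gamma(M)=M$ are stable, and all seven are asymptotically stable. Their cones and rates are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Cone & $\theta_*$\\
\hline
$\realz e_1$, \ $-\realz e_1$, \ $\real e_1$ & $2/3$\\
$\real e_1+\realz e_2$, \ $\real e_1-\realz e_2$ & $2/3$\\
$\{x_3=0\}$, \ $\{x_3\ge0\}$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Only the first row is covered by~\cite[Thm.~9]{RT}. The rays through $e_2$ and $e_3$ are unstable, yet their constant IET sequences are robust by Theorem~\ref{thm:robust}.

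Next take $G_1=\frac12e^N$, where $Ne_3=e_2$, $Ne_2=e_1$ and $Ne_1=0$. The rays through $e_1$ and $-e_1$ are both unstable. Lemma~\ref{lem:J} gives $J_1(\pm e_1)=\{\pm x_3\ge0\}$. By Corollary~\ref{cor:init}, all initial states near $e_1$ have constant IETs, whereas some initial states arbitrarily near $-e_1$ do not. Neither IET sequence is robust, because $\cA(\pm e_1)=\real^3$.

\subsubsection*{Example 2}
A uniform distance from $\Sigma$ does not by itself force periodicity, even on an open set of initial states. The following construction is a piecewise linear analogue of the wandering domains found near homoclinic tangencies~\cite{CV}. Let $\tau_1=1$, $\tau_2=2$ and
\[
G_1=\frac14\begin{bmatrix}2&0&0\\0&1/4&0\\0&0&1\end{bmatrix},\qquad
G_2=\frac18\begin{bmatrix}0&1&0\\1&0&0\\0&0&1\end{bmatrix}.
\]
The matrices $P:=I-G_1$ and $S:=G_1-G_2$ are positive definite. Set $B=I$ and
\begin{gather*}
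A=P^{1/2}\log(P^{-1/2}SP^{-1/2})P^{-1/2},\\
K=-\Phi(1)^{-1}P-A .
\end{gather*}
Then $e^A=SP^{-1}$ and $\Phi(2)=(I+e^A)\Phi(1)$. So~\eqref{eq:G} gives $G(1)=G_1$ and $G(2)=G_2$. The origin is exponentially stable, since $\norm{G_i}\le1/2$.

Let $R_2=\{4x_1>3x_3\}$, and let $R_1$ contain the other nonzero states. Start at $(2^{-m}a,b,1)$, with $a,b\in(0.9,1.1)$ and an integer $m\ge1$. After $j\le m$ steps, the state is a positive multiple of $(2^{j-m}a,4^{-j}b,1)$. This lies in $R_1$ for $j<m$ and in $R_2$ for $j=m$. The next state is a positive multiple of $(2^{-2m}b,a,1)$, which has the initial form with $2m$ in place of $m$. Hence an open set of directions has the itinerary
\[
1^m\,2\,1^{2m}\,2\,1^{4m}\,2\cdots ,
\]
where exponents denote repetition. Along these trajectories, $x_1/x_3$ and $x_2/x_3$ lie in $[0,1.1]$, and $|x_1/x_3-3/4|\ge0.15$. The closure of their union in $\sph$ is thus a regular invariant set with nonempty interior and infinitely many itineraries. It is unstable by Theorem~\ref{thm:main}, and the displayed sequence is not robust by Theorem~\ref{thm:robust}.

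\subsubsection*{Example 3}
Let $n=2$, $A=0$, $B=I$ and $K=\left[\begin{smallmatrix}-1&-1\\1&-1\end{smallmatrix}\right]$. For $\tau\in(0,1)$, $G(\tau)$ is a positive multiple of the rotation by $\arctan(\tau/(1-\tau))$. Choose $\tau_1$ and $\tau_2$ so that the angles are $1/2$ and $1$ radian. Let the regions correspond to the polar angles in $[0,\pi)$ and $[\pi,2\pi)$.

The set $M=\sph$ is trivially asymptotically stable. Every $G_w$ rotates by a positive rational angle, so its orbits are dense in $\sph$ and cannot stay in one region. Hence no itinerary is eventually periodic. Theorem~\ref{thm:main} is therefore false without the hypothesis $M\cap\Sigma=\emptyset$.

\section{Conclusion}

We classified the stable and asymptotically stable compact positively invariant sets of directions that avoid the switching set of a linear system under RBSTC. A stable set of this kind carries finitely many periodic patterns, and each pattern is tested at the smallest growth rate that occurs on it. The classification gives exact attraction rates for asymptotically stable sets that are mapped onto themselves, and a characterization of all robust IET sequences. Sets that meet the switching set are treated here only under the hypotheses of Proposition~\ref{prop:contact}, and their general analysis is left for future work.

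\begin{thebibliography}{99}

\bibitem{RT} A. Rajan and P. Tallapragada, ``Analysis of interevent times in linear systems under region-based self-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~2545--2551, 2024. Numbering follows arXiv:2212.14273.

\bibitem{Fiter} C. Fiter, L. Hetel, W. Perruquetti, and J.-P. Richard, ``A state dependent sampling for linear state feedback,'' \emph{Automatica}, vol.~48, 2012.

\bibitem{DM} G. Delimpaltadakis and M. Mazo Jr., ``Isochronous partitions for region-based self-triggered control,'' arXiv:1904.08788.

\bibitem{PSH} R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels, ``Explaining the `mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~912--927, 2023.

\bibitem{RTplanar} A. Rajan and P. Tallapragada, ``Asymptotic behavior of inter-event times in planar systems under event-triggered control,'' arXiv:2201.02090.

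\bibitem{GMavg} G. de A. Gleizer and M. Mazo Jr., ``Computing the average inter-sample time of event-triggered control using quantitative automata,'' arXiv:2109.14391.

\bibitem{GMchaos} G. de A. Gleizer and M. Mazo Jr., ``Chaos and order in event-triggered control,'' arXiv:2201.04462.

\bibitem{CWH} T. Chen, H. Wang, and W. Hu, ``Traffic characterization of event-triggered control systems: A geometric-algebraic perspective,'' arXiv:2606.00492.

\bibitem{BS} N. P. Bhatia and G. P. Szeg\H{o}, \emph{Stability Theory of Dynamical Systems}. Springer, 1970.

\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

\bibitem{FPS} T. Ferraiol, M. Patr\~ao, and L. Seco, ``Jordan decomposition and dynamics on flag manifolds,'' arXiv:0807.3278.

\bibitem{CK} F. Colonius and W. Kliemann, \emph{Dynamical Systems and Linear Algebra}. American Mathematical Society, 2014.

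\bibitem{CM} G. Costakis and A. Manoussos, ``Limit and extended limit sets of matrices in Jordan normal form,'' arXiv:1006.1054.

\bibitem{CLU} A. Cano, L. Loeza, and A. Ucan-Puc, ``Projective cyclic groups in higher dimensions,'' arXiv:1112.4107.

\bibitem{US} A. Ucan-Puc and J. Seade, ``Comparison of limit sets for the action of Kleinian groups in $\mathbb{C}P^n$,'' arXiv:2108.09791.

\bibitem{CGMU} E. Catsigeras, P. Guiraud, A. Meyroneinc, and E. Ugalde, ``On the asymptotic properties of piecewise contracting maps,'' \emph{Dynamical Systems}, vol.~31, pp.~107--135, 2016.

\bibitem{CV} E. Colli and E. Vargas, ``Non-trivial wandering domains and homoclinic bifurcations,'' \emph{Ergodic Theory Dynam. Systems}, vol.~21, 2001.

\end{thebibliography}

\end{document}
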